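# A Sharp Computational Threshold for Partial Information Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Partial information transfer allows each source dataset to differ from the target on a few unknown covariates. Zhang et al. (2024) showed that a conditional spike-and-slab posterior then attains the rate of the pooled sample. We determine how much regularity of the design an efficient algorithm needs to do the same. Suppose that each source has at most a fixed number $t$ of non-transferable covariates. Suppose also that projecting $L_t\in\{2t,3t,\dots\}$ covariates out of each source retains a fraction $\lambda$ of the pooled Gram matrix. Statistically, every $\lambda>0$ gives the pooled rate. If $\lambda>t/L_t$, a new algorithm attains this rate in polynomial time. If $\lambda<t/L_t$, no quasi-polynomial-time algorithm can guarantee even a constant correlation with the target parameter, unless NP has randomized quasi-polynomial-time algorithms. The lower bound holds already for $t=1$, with an orthogonal target design and an asymptotically orthogonal pooled design. The posterior is selection consistent on the hard instances, so no efficient sampler or variational algorithm can share its guarantees.

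## 1 Introduction

Transfer learning improves a regression on a small target sample by borrowing from related sources. Methods based on global similarity keep or discard each source as a whole (Li et al., 2022; Tian and Feng, 2023). The CONCERT method of Zhang et al. (2024) makes this decision separately for every covariate of every source. Its posterior recovers the target support and the non-transferable sets together. It contracts at the pooled rate $\sqrt{s\log p/N}$, as if those sets had been known.

These guarantees concern the exact posterior and, with a slight loss, the global optimum of a variational objective. What is run in practice is coordinate ascent. It is natural to hope that the theory extends to some efficient algorithm. The assumptions are modeled on those of Yang et al. (2016), under which a single-task posterior can be sampled in polynomial time. Moreover, each half of the problem is easy. Given the non-transferable sets, the target parameter is found by an ordinary regression. Given the target parameter, the sets are found by scanning the sources.

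We show that this extension is possible only above an explicit threshold. Let $\lambda$ be the fraction of the pooled Gram matrix that survives when $L_t=Lt$ covariates are projected out of each source. Our contributions are as follows.

1. For $\lambda>1/L$, we give a polynomial-time algorithm with the pooled rate. Before each update of the target parameter, it fits the source-specific effects $L-1$ times, feeding the error of each fit into the next.
2. For every $\lambda<1/L$, we construct instances on which the pooled rate is statistically attainable but no efficient estimator improves appreciably on zero. The only complexity assumption is a worst-case one.
3. We prove directly that the CONCERT posterior is consistent on these instances. Sampling from it is therefore hard for every algorithm.

Several lines of work are related. Efficient estimators for covariate-wise sharing are known for well-conditioned random designs (Huang et al., 2023; Li and Li, 2026). For a single regression, Yang et al. (2016) show that a particular chain can mix slowly although the posterior is consistent. The hardness results of Zhang et al. (2014) and Foster et al. (2015) do not provide designs with condition number bounded by a constant. Here all conditioning constants are fixed, and the difficulty comes entirely from the unknown similarity structure.

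Closest to our threshold is the trade-off between sparsity and the restricted condition number (Jain et al., 2014; Liu and Barber, 2020). Axiotis and Sviridenko (2021) showed that inflating the sparsity in proportion to the condition number suffices, and conjectured that this order is necessary. A preprint of Lin et al. (2026), cited here from memory, obtains that exponent under a small-set expansion hypothesis. Our constraint is a separate budget for each source. For it we obtain the exact constant, under an assumption on NP alone.

Section 2 describes the model and Section 3 the algorithm. Section 4 states the results, Section 5 constructs the hard instances, and Section 6 concludes. All proofs are in the Supplementary Material below.

## 2 Methodology

### 2.1 Model and Similarity Structures

We observe a target ($k=0$) and $K$ sources,
$$y^{(k)}=X^{(k)}(\beta+\delta^{(k)})+\varepsilon^{(k)},\qquad k=0,\dots,K.$$
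The designs $X^{(k)}\in\mathbb R^{n\times p}$ are fixed, the errors are independent $N(0,I_n)$, and $\delta^{(0)}=0$. Let $N=(K+1)n$ and $p\ge3$. Write $S^*$ for the support of $\beta$, $s=|S^*|$, and $T_k^*$ for the support of $\delta^{(k)}$.

A *structure* $T=(T_1,\dots,T_K)$ is identified with the set of pairs $(k,j)$ such that $j\in T_k$. Let $\mathcal T(\ell,\rho)$ consist of the structures in which every $|T_k|\le\ell$ and every covariate belongs to at most $\rho K$ of the sets.

Stack the responses into $y\in\mathbb R^N$ and the designs into $\mathbf X\in\mathbb R^{N\times p}$. Let $E_T\subset\mathbb R^N$ be the space of vectors whose target block is zero and whose $k$th block lies in the column space of $X^{(k)}_{T_k}$. Unmarked norms are Euclidean.

### 2.2 Two Procedures That Search over Structures

The CONCERT prior makes all entries of $\beta$ and of the $\delta^{(k)}$ independent, each nonzero with probability $1/p$. Nonzero entries are centered Gaussian, with variance $p^{2r}/N$ for $\beta$ and $p^{2r'}/n$ for $\delta^{(k)}$. As in the theory of Zhang et al. (2024), we restrict the prior to $|T_k|\le L_t$. We write $\Pi(\cdot\mid y)$ for the posterior.

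Its frequentist counterpart is
$$\min\big\{\|y-\mathbf X\tilde\beta-e\|^2+\mu|T| :\ \tilde\beta\in\mathbb R^p,\ T\in\mathcal T(t,\rho),\ e\in E_T\big\}.\tag{1}$$
Both procedures range over exponentially many structures, even when $t=1$.

## 3 Polynomial-Time Implementation

Fix integers $t\ge1$ and $L\ge2$, and put $L_t=Lt$. Fix constants $\rho,\bar\rho$ with $0<L\rho<\bar\rho\le1-1/L$.

### 3.1 Fitting the Source-Specific Effects

Given $R\in\mathbb R^N$, the subroutine $\mathrm{Fit}(R)$ returns $T\in\mathcal T(t,\bar\rho/L)$ and $e\in E_T$ such that
$$\|R-e\|^2+\mu|T|\le\|R-e'\|^2+\mu|T'|\quad\text{for all }T'\in\mathcal T(t,\rho),\ e'\in E_{T'}.\tag{2}$$

To implement it, regress the $k$th block of $R$ on $X_J^{(k)}$ for every $|J|\le t$. Let $c_{kJ}$ be the residual sum of squares plus $\mu|J|$. Find a vertex solution of the linear program
$$\min_{x\ge0}\sum_{k,J}c_{kJ}x_{kJ}\quad\text{subject to}\quad\sum_Jx_{kJ}=1\ \ (k\le K),\qquad\sum_k\sum_{J\ni j}x_{kJ}\le\rho K\ \ (j\le p).$$
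At most $t/\rho$ of the last constraints can be tight. A vertex therefore has at most $K+t/\rho$ positive variables, so at most $t/\rho$ sources are fractional. Give each of these its cheapest set $J$.

The cost does not increase, and each covariate is used at most $\rho K+t/\rho$ times. This is at most $\bar\rho K/L$ once $K$ exceeds a constant. For smaller $K$, exhaustive search takes polynomial time.

### 3.2 Updating the Target Parameter

**Algorithm 1.** Start from $\tilde\beta=0$ and repeat the following steps.

1. Set $G_0=0$.
2. For $i=1,\dots,L-1$, put $R_i=y-\mathbf X\tilde\beta+G_{i-1}$, compute $(T^i,e_i)=\mathrm{Fit}(R_i)$, and set $G_i=R_i-e_i$.
3. Replace $\tilde\beta$ by $\tilde\beta+\gamma(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\sum_{i<L}G_i$.

Return $\tilde\beta$ and the structure given by $\mathrm{Fit}(y-\mathbf X\tilde\beta)$.

For $L=2$ this is a damped alternating minimization, in the spirit of model-based compressed sensing (Baraniuk et al., 2010). Step 2 adapts the greedy form of Maurey's approximation argument (Jones, 1992; Barron, 1993). Roughly, if the $G_i$ were uncorrelated with the current error, then $L$ structures would together explain all but a fraction $1/L$ of its squared norm. This is impossible when $\lambda>1/L$.

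## 4 Theoretical Results

Fix $\phi,\lambda\in(0,1)$.

**Assumption 1 (True model).** $T^*\in\mathcal T(t,\rho)$.

**Assumption 2 (Design matrix).**

(i) Every column of every $X^{(k)}$ has squared norm $n$.

(ii) $X_J^{(k)\top}X_J^{(k)}\succeq\phi nI$ for all $k$ and all $|J|\le L_t$, and $\mathbf X^\top\mathbf X\succeq\phi NI$.

(iii) (Retention) For all $T\in\mathcal T(L_t,\bar\rho)$ and $\Delta\in\mathbb R^p$,
$$\operatorname{dist}^2(\mathbf X\Delta,E_T)\ge\lambda\|\mathbf X\Delta\|^2.$$

The left side of (iii) is $\|\tilde{\mathbf X}(T)\Delta\|^2$, where $\tilde{\mathbf X}(T)$ is the transformed design of Zhang et al. (2024). Thus $\lambda$ is a scale-free version of their restricted eigenvalue, taken over candidate structures. Part (ii) implies $p\le N$, which is relaxed in Remark 1.

**Assumption 3 (Large signal and dissimilarity).** $N\beta_j^2\ge C\log p$ for $j\in S^*$, and $n(\delta_j^{(k)})^2\ge C\log(pK)$ for $j\in T_k^*$.

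Put $\zeta=3\sqrt{\log p/(\lambda\phi N)}$. Given $\tilde\beta$, let $\hat\beta$ keep the entries that exceed $\zeta$ in absolute value. We say that $(\tilde\beta,\hat T)$ has the *pooled guarantee* if
$$\operatorname{supp}\hat\beta=S^*,\qquad\hat T=T^*,\qquad\|\hat\beta-\beta\|\le\zeta\sqrt s,\qquad\|\hat\beta-\beta\|_1\le\zeta s.$$

### 4.1 Upper Bounds

**Theorem 1 (Any retention suffices statistically).** Suppose Assumptions 1–3 hold with $C$ large enough in terms of $(L,\phi,\lambda)$. Take $\mu=40L^2\lambda^{-1}\log(pK)$. With probability at least $1-6/p$, the solution of (1) has the pooled guarantee.

This is the expected counterpart of the adaptive theorem of Zhang et al. (2024), and serves as a benchmark. Let $\beta^o$ denote the least squares estimator that knows $T^*$.

**Theorem 2 (Efficient transfer above the threshold).** Suppose Assumptions 1–3 hold with $a=\lambda-1/L>0$ and with $C$ large enough in terms of $(L,\phi,\lambda)$. Take $\mu=640L^3a^{-1}\log(pK)$ and $\gamma=a/(4L^2)$. With probability at least $1-6/p$, every iteration of Algorithm 1 multiplies $\|\mathbf X(\tilde\beta-\beta^o)\|^2$ by at most $1-a^2/16$. On the same event, the output after $O(a^{-2}\log(L+L\|y\|))$ iterations has the pooled guarantee.

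Each iteration solves $L-1$ linear programs with $O(Kp^t)$ variables.

**Remark 1.** Let $p$ be arbitrary. Suppose the two conditions on $\mathbf X$ in Assumption 2 hold only for directions with $\|\Delta\|_1\le2\sqrt s\|\Delta\|$, and that $\|\beta\|_1$ is known. If $\lambda>1/L$, constraining Step 3 to the $\ell_1$ ball of that radius gives error $O(\sqrt{s\log p/N})$ with probability $1-O(1/p)$. See Section A.4.

### 4.2 Lower Bound

Quasi-polynomial time means time $\exp\{(\log\text{input size})^{O(1)}\}$. Real inputs are read digit by digit.

**Assumption 4 (Complexity).** Some problem in NP has no bounded-error randomized quasi-polynomial-time algorithm.

This is also the assumption of Foster et al. (2015). It is implied by the randomized exponential time hypothesis.

**Theorem 3 (No efficient transfer below the threshold).** Let $\lambda<1/L$. Choose a rational $\theta\in(0,1)$ with
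$$\lambda<\lambda_0:=\Big(L+\frac{\theta}{1-\theta}\Big)^{-1},$$
and let $\phi<\theta$ and $C>0$ be arbitrary. There is a family of instances, with $p\to\infty$ and $K\le p^3$, that has the following properties.

(a) Assumptions 1–3 hold. In addition, $X^{(0)\top}X^{(0)}=nI$ and $\|\mathbf X^\top\mathbf X/N-I\|_{\rm op}\to0$. Every covariate is transferable in a fraction $1-o(1)$ of the sources, and $\|\beta\|^2\gtrsim p\cdot s\log p/N$.

(b) Suppose Assumption 4 holds. For every $\alpha>0$ and every randomized quasi-polynomial-time estimator $\check\beta$, there are infinitely many instances in the family on which
$$\mathbb P\big(\langle\check\beta,\beta\rangle>\alpha\|\check\beta\|\|\beta\|\big)\le1/p.$$

Outside the event in (b), $\|\check\beta-\beta\|^2\ge(1-\alpha^2)\|\beta\|^2$. This exceeds the pooled squared error by a factor of order at least $p$.

Theorem 2 holds for every $\phi>0$, so its constant $1/L=t/L_t$ cannot be lowered. For $L=2$, statistical recovery needs only some fixed fraction of the pooled information to survive, whereas efficient recovery needs half of it. The hard designs need not be badly conditioned. Taking $\theta=1/2$ gives $\phi$ arbitrarily close to $1/2$ and $\lambda$ arbitrarily close to $1/(L+1)$.

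**Theorem 4 (The posterior succeeds on the hard instances).** There is an absolute constant $r_0$ with the following property. Let $r'\ge r\ge r_0$, and let $C$ be large enough in terms of $(r',\theta,L_t)$. Then, uniformly over the family in Theorem 3 and with probability tending to one,
$$\Pi(S^*,T^*\mid y)\ge1-O(1/p).$$

In this family $\beta$ is a positive multiple of the indicator of $S^*$. Under Assumption 4, therefore, no quasi-polynomial-time algorithm samples the posterior within total variation distance $1/2$. Likewise, coordinate ascent from any efficiently computable start fails to reach a consistent estimate within quasi-polynomially many iterations. This does not contradict Zhang et al. (2024), whose theorems make no claim about running time. It shows that a computational version of their theory needs a quantitative design condition.

## 5 Hard Instances

### 5.1 A Satisfying Assignment as a Hidden Vector

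Consider a 3CNF formula on $\nu$ variables with exactly one satisfying assignment. Throughout, $o(1)$ refers to $\nu\to\infty$, uniformly over such formulas, and $\mathrm{Av}$ denotes an average.

**Proposition 1.** In time quasi-polynomial in $\nu$, one can compute matrices $A_1,\dots,A_m\in\mathbb R^{d'\times d}$, with $d'\le d$, and finite sets $\mathcal U_1,\dots,\mathcal U_m$ of unit vectors in $\mathbb R^{d'}$, with the following properties. There is a unit vector $w\in\mathbb R^d$, whose nonzero entries are equal and positive, such that:

- (P1) $\mathrm{Av}_b\,A_b^\top A_b=I$.
- (P2) Distinct vectors in $\mathcal U_b$ have inner product $o(1)$.
- (P3) $u_b^*:=A_bw$ belongs to $\mathcal U_b$ for every $b$.
- (P4) $\mathrm{Av}_b\max_{u\in\mathcal U_b\setminus\{u_b^*\}}\langle A_b\omega,u\rangle^2=o(1)$, uniformly over unit vectors $\omega$.
- (P5) For fixed $\alpha>0$ and large $\nu$, the satisfying assignment can be computed in quasi-polynomial time from any unit vector $\omega$ with $\langle\omega,w\rangle\ge\alpha$.

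The construction uses standard tools from probabilistically checkable proofs: arithmetization (Babai et al., 1991), low-error tests along curves and planes (Raz and Safra, 1997; Arora and Sudan, 2003), and canonical proofs (Goldreich and Sudan, 2006). The passage from labelings to real vectors by truncation is similar to that of Guruswami et al. (2016). The point specific to our problem is (P4). It controls every real direction in a *satisfiable* instance, and this is what yields an eigenvalue bound.

### 5.2 The Regression Problem

Let $\Lambda=t\max_b|\mathcal U_b|$. By repeating all pairs $(A_b,\mathcal U_b)$ equally often, we may assume $m\ge\max(\Lambda^2,\nu)$.

There are two kinds of covariates. The *main* covariates form $d$ groups of size $m^2$. The *labels* of $b$ are the triples $(b,c,u)$ with $c\le t$ and $u\in\mathcal U_b$. Let $p$ be the total number of covariates.

Let the $i$th column of $U\in\mathbb R^{p\times d}$ equal $1/m$ on group $i$ and zero elsewhere, so that $U^\top U=I$. For $\Delta\in\mathbb R^p$, write $\omega=U^\top\Delta$ and $\Delta^\circ=\Delta-U\omega$. Define the unit vectors
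$$a_u=(-\sqrt\theta\,u,\ \sqrt{1-\theta})\in\mathbb R^{d'+1}.$$
With $n=p+t(d'+1)$, define $Z_b\in\mathbb R^{n\times p}$ by
$$Z_b\Delta=\Big(C_b\Delta^\circ;\ \Big[(t^{-1/2}A_b\omega,\,0)+\sum_{u\in\mathcal U_b}\Delta_{bcu}\,a_u\Big]_{c=1}^t\Big).\tag{3}$$
Here $C_b$ is diagonal. It equals $0$ on the labels of $b$ and $1$ on all other labels. On group $i$ it equals $\{(m^2-\|A_{b,i}\|^2)/(m^2-1)\}^{1/2}$, where $A_{b,i}$ is the $i$th column of $A_b$. These values give every column of $Z_b$ norm one.

Each type $b$ is used for $p^2$ sources, so $K=mp^2\le p^3$. Source $k$, of type $b(k)$, has design $\sqrt n\,Z_{b(k)}$. The target design is $\sqrt n\,I_p$, padded with zero rows.

Define $h>0$ by $nh^2=\lceil C\log(pK)\rceil$. Set $\beta=h\sqrt{\theta t}\,Uw$. For a source of type $b$, let $\delta^{(k)}$ equal $h$ on the $t$ labels $(b,c,u_b^*)$ and zero elsewhere. By (P3),
$$Z_b(\beta+\delta^{(k)})=\big(0;\ [(0,\ h\sqrt{1-\theta})]_{c=1}^t\big).\tag{4}$$
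The source data can therefore be generated without knowing $w$.

The constant $1/L$ arises as follows. All the vectors $a_u$ share their last coordinate. For small $\theta$, a combination of them that imitates $(u_b^*,0)$ must therefore have coefficients summing to nearly zero. The best such combination of $L$ vectors leaves about a fraction $1/L$ unexplained.

## 6 Conclusion

Under a dissimilarity gap, not knowing the similarity structure costs nothing in the statistical rate, but it can remove the whole benefit of transfer for efficient algorithms. The boundary is $\lambda=t/L_t$.

The lower bound concerns worst-case designs and does not predict failure on typical data. Several questions remain. One is the boundary case itself. Another is the exact threshold for a prescribed $\phi$, which our results place between $\{L+\phi/(1-\phi)\}^{-1}$ and $1/L$. It would also be useful to have a reduction of polynomial size, and an algorithm for growing $t$.

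## Supplementary Material

### A Proofs of the Upper Bounds

#### A.1 A basic inequality

Let $V$ be the column space of $\mathbf X$. Retention bounds the angle between $V$ and $E_T$, so
$$\|v+z\|^2\ge\lambda\max(\|v\|^2,\|z\|^2)\qquad\text{for }v\in V,\ z\in E_T,\ T\in\mathcal T(L_t,\bar\rho).\tag{5}$$

Write $y=\mathbf X\beta^o+e^o+\xi$, where $e^o\in E_{T^*}$ has coefficients $\delta^o$ and $\xi\perp V+E_{T^*}$. The variance of a least squares coefficient is the inverse squared distance of its column from the span of the others. By (5) and Assumption 2(ii), the entries of $\beta^o$ have variance at most $1/(\lambda\phi N)$, and those of $\delta^o$ at most $1/(\lambda\phi n)$.

For $C\ge16/(\lambda\phi)$, each of the following fails with probability at most $2/p$.

- (E1) $\|\beta^o-\beta\|_\infty\le2\zeta/3$.
- (E2) Every entry of $\delta^o$ on $T^*$ has square at least $C\log(pK)/(4n)$.
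- (E3) For every $T$, the projection of $\xi$ on $V+E_{T\cup T^*}$ has squared norm at most $10\,|T\setminus T^*|\log(pK)$.

The first two are Gaussian union bounds. In (E3), the squared norm is chi-squared with at most $f=|T\setminus T^*|$ degrees of freedom. Use $\mathbb P(\chi_f^2>x)\le2^{f/2}e^{-x/4}$ and sum over $f\ge1$ and the at most $(pK)^f$ choices of $T\setminus T^*$. We work on these three events.

**Lemma 1.** Let $\eta\in(0,1)$, $\mu=20L^2\eta^{-1}\log(pK)$ and $C\ge160L^2/(\eta^2\phi)$. If all $|T_k|\le t$, $e\in E_T$ and $z=e^o-e$, then
$$2L|\langle\xi,z\rangle|+\mu(|T^*|-|T|)\le\eta\|z\|^2.$$

*Proof.* Let $f=|T\setminus T^*|$ and $g=|T^*\setminus T|$. By (E3),
$$2L|\langle\xi,z\rangle|\le2L\sqrt{10f\log(pK)}\,\|z\|\le\mu f+\eta\|z\|^2/2.$$
By (E2) and Assumption 2(ii),
$$\|z\|^2\ge g\,\phi C\log(pK)/4.\tag{6}$$
Hence $\mu g\le\eta\|z\|^2/2$. The claim follows because $|T^*|-|T|=g-f$. ∎

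#### A.2 Proof of Theorem 1

Let $(\tilde\beta,T,e)$ solve (1), and put $v=\mathbf X(\beta^o-\tilde\beta)$ and $z=e^o-e$. Compare with $(\beta^o,T^*,e^o)$. By (5) and Lemma 1 with $\eta=\lambda/2$,
$$\lambda\|z\|^2\le\|v+z\|^2\le-2\langle\xi,z\rangle+\mu(|T^*|-|T|)\le\lambda\|z\|^2/2.$$
Thus $z=v=0$ and $|T|\le|T^*|$. By (6), $T\supseteq T^*$, so $T=T^*$.

By (E1), $\|\tilde\beta-\beta\|_\infty\le\zeta$. For large $C$ every signal exceeds $2\zeta$, so thresholding gives the pooled guarantee. ∎

#### A.3 Proof of Theorem 2

We apply Lemma 1 with $\eta=a/(32L)$. In one iteration, put
$$v=\mathbf X(\beta^o-\tilde\beta),\qquad z_i=e^o-e_i,\qquad H_i=G_i-i\xi.$$
Then $H_0=0$ and $H_i=H_{i-1}+v+z_i$. Taking $(T',e')=(T^*,e^o)$ in (2) gives
$$\|H_i+i\xi\|^2+\mu|T^i|\le\|H_{i-1}+v+i\xi\|^2+\mu|T^*|.$$
Expanding and using Lemma 1,
$$\|H_i\|^2\le\|H_{i-1}+v\|^2+\eta\|z_i\|^2.\tag{7}$$

Since $\|z_i\|\le\|H_i\|+\|H_{i-1}+v\|$, inequality (7) implies $\|H_i\|\le\frac{1+\eta}{1-\eta}\|H_{i-1}+v\|$. The $L$th power of this factor is at most $2$. Therefore $\|H_i\|\le2i\|v\|$ and $\|z_i\|\le4L\|v\|$. In particular, $\bar H=\sum_{i<L}H_i$ satisfies $\|\bar H\|\le L^2\|v\|$.

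Next, $H_{L-1}+v=Lv+\sum_{i<L}z_i$. The last sum lies in $E_T$ for $T=T^*\cup T^1\cup\dots\cup T^{L-1}\in\mathcal T(L_t,\bar\rho)$. Retention gives the first inequality below, and telescoping (7) gives the second:
$$\lambda L^2\|v\|^2\le\|H_{L-1}+v\|^2\le L\|v\|^2+2\langle\bar H,v\rangle+16L^3\eta\|v\|^2.$$
Hence $\langle\bar H,v\rangle\ge aL^2\|v\|^2/4$, and
$$\|v-\gamma\bar H\|^2\le(1-a^2/16)\|v\|^2.\tag{8}$$
Because $\xi\perp V$, the next value of $v$ is the projection of $v-\gamma\bar H$ on $V$. This proves the contraction.

Initially $\|v\|\le\|y\|/\sqrt\lambda$ by (5). After the stated number of iterations $\|v\|\le1$, so $\|\tilde\beta-\beta^o\|\le(\phi N)^{-1/2}\le\zeta/3$. The claims about $\hat\beta$ follow from (E1).

In the final call to Fit we have $\|z_1\|\le3$. By (6), no pair of $T^*$ is missed. By (2) and (E3), the number $f$ of extra pairs satisfies $\mu f\le1+6\sqrt{10f\log(pK)}$. This forces $f=0$. ∎

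#### A.4 Proof of Remark 1

The modified step projects $\mathbf X\tilde\beta+\gamma\sum_iG_i$ on the image of the $\ell_1$ ball under $\mathbf X$. For every point $\tilde\beta$ of that ball, $\Delta=\beta-\tilde\beta$ satisfies $\|\Delta\|_1\le2\sqrt s\|\Delta\|$.

Repeat the preceding argument with $\beta$ in place of $\beta^o$, and with $\xi$ the projection of the noise on $E_{T^*}^\perp$. Events (E2) and (E3), with $V$ omitted, hold as before, and so does (8). Also $\|\mathbf X^\top\xi\|_\infty\le2\sqrt{N\log p}$ with probability at least $1-2/p$.

By the projection inequality, the next error $v^+$ satisfies $\|v^+\|^2\le\langle v-\gamma\bar H-\gamma\binom L2\xi,\,v^+\rangle$. Thus
$$\|v^+\|\le(1-a^2/16)^{1/2}\|v\|+2\gamma L^2\sqrt{s\log p/\phi}.$$
Iterate, and use $\|v\|^2\ge\phi N\|\Delta\|^2$. ∎

### B Proof of Proposition 1

The *agreement* of two functions is the fraction of points at which they are equal. We use the following published result.

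**Low-degree test (Arora and Sudan, 2003).** There is an absolute constant $c$ with the following property. Let $\epsilon\le1/2$, and let $\mathbb F$ be a finite field with $|\mathbb F|\ge(M'D/\epsilon)^c$. Let $F:\mathbb F^{M'}\to\mathbb F$. Suppose that the best agreement of $F$ along a line with a univariate polynomial of degree at most $D$, averaged over all lines, is at least $\epsilon$. Then $F$ has agreement at least $\epsilon^c$ with a polynomial of total degree at most $D$.

#### B.1 A unique polynomial

Pad the formula with forced variables so that $\nu=2^l$. Put $M=3l+3$ and $D=3M+1$. Let $\mathbb F$ be a prime field whose size $q$ is of the order of a sufficiently large fixed power of $M$.

Write $x=(\mathsf v_1,\mathsf v_2,\mathsf v_3,c_1,c_2,c_3)\in\mathbb F^M$, with $\mathsf v_i\in\mathbb F^l$. A Boolean $x$ denotes the clause "variable $\mathsf v_i$ has value $c_i$ for some $i$". Add to the formula the tautology $(\mathsf v,\mathsf v,\mathsf v,0,1,1)$ for every variable $\mathsf v$. Let $\chi$ be the multilinear extension of the indicator of the clauses. Define
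$$\mathcal L_iF(x)=(1-x_i)F(x|_{x_i=0})+x_iF(x|_{x_i=1}).$$

For a polynomial $P(x_0,x)$ of degree at most $D$, write $P_i=P(i,\cdot)$ and $f=P_{M+1}$. Let $\ell_0,\dots,\ell_{M+1}$ be the Lagrange polynomials for the nodes $0,\dots,M+1$. Consider the identities
$$\begin{gathered}
f(x)=f(\mathsf v_1,0),\qquad f=\mathcal L_if\ \ (i\le l),\qquad P_0(x)=\chi(x)\prod_{i=1}^3\{f(\mathsf v_i,0)-c_i\},\\
P_i=\mathcal L_iP_{i-1}\ \ (1\le i\le M),\qquad P_M=0,\qquad P(x_0,x)=\sum_{i=0}^{M+1}\ell_i(x_0)P_i(x).
\end{gathered}\tag{9}$$

Exactly one such polynomial $P^*$ satisfies them. Indeed, (9) makes $f$ multilinear in $\mathsf v_1$ and makes $P_M$ the multilinear extension of the Boolean values of $P_0$. Hence $P_0$ vanishes on $\{0,1\}^M$. The tautologies force $f$ to be Boolean on $\{0,1\}^l$, and the other clauses force it to be the satisfying assignment. This determines $f$, every $P_i$, and $P$.

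Conversely, the satisfying assignment gives a solution of degree at most $D$. This is because $\deg P_0\le2M$ and $\mathcal L_i$ does not increase degrees.

Each identity has degree at most $4D$. By the Schwartz–Zippel lemma, any $P\ne P^*$ satisfies all of (9) at a uniform point $\bar x=(x_0,x)$ with probability at most $4D/q$. Checking (9) at $\bar x$ uses the values of $P$ at $Q=O(M)$ points determined by $\bar x$. Let $\Gamma_{\bar x}$ be the curve of degree less than $Q$ that passes through them at times $1,\dots,Q$.

#### B.2 Local tables

Let $b=(\bar x,y_1,y_2)$ range over $(\mathbb F^{M+1})^3$, and define
$$\pi_b(\tau)=\Gamma_{\bar x}(\tau_0)+\tau_1y_1+\tau_2y_2.$$
Averages and agreements in $\tau$ are taken over $\Omega=\{\tau\in\mathbb F^3:\tau_1\ne0\}$.

For random $b$, each $\pi_b(\tau)$ is uniform. Two such points are independent unless the pairs $(\tau_1,\tau_2)$ are proportional, which happens for a fraction $1/q$ of the pairs. Hence every real function $\psi$ on $\mathbb F^{M+1}$ satisfies
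$$\operatorname{Var}_b\{\mathrm{Av}_\tau\,\psi(\pi_b(\tau))\}\le q^{-1}\,\mathrm{Av}\,\psi^2.\tag{10}$$

Let $\mathcal Z_b$ consist of the polynomials $z(\tau)$ of total degree at most $QD$, and degree at most $D$ in $\tau_2$, whose values $z(1,0,0),\dots,z(Q,0,0)$ pass the check of (9) at $\bar x$. It contains $z_b^*=P^*\circ\pi_b$. Distinct polynomials of degree at most $QD$ have agreement at most $QD/(q-1)\le1/M$ on $\Omega$.

There are $q^{3M+3}$ indices $b$, and $|\mathcal Z_b|\le q^{(QD+1)^3}$. All these sets can therefore be listed in quasi-polynomial time.

**Lemma 2.** If $F:\mathbb F^{M+1}\to\mathbb F$ differs from $P^*$ at every point, then
$$\mathrm{Av}_b\max_{z\in\mathcal Z_b}\operatorname{agr}(z,F\circ\pi_b)\le2/M.$$

*Proof.* Put $\eta=M^{-c}/2$. Let $\mathcal P$ be the set of polynomials of degree at most $D$ whose agreement with $F$ is at least $\eta$. Any two of them have agreement at most $D/q$. Since $q$ is large, inclusion–exclusion gives $|\mathcal P|\le2/\eta$. Also $P^*\notin\mathcal P$.

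Define $F'=x_0^{D+1}$ wherever $F$ equals a member of $\mathcal P$, and $F'=F$ elsewhere. Every polynomial of degree at most $D$ has agreement at most $\eta+(D+1)/q<M^{-c}$ with $F'$. By the low-degree test, the average best agreement of $F'$ along lines is less than $1/M$.

For fixed $\tau_0$ and $\tau_1\ne0$, the map $\tau_2\mapsto\pi_b(\tau)$ is a uniform line unless $y_2=0$. Every $z\in\mathcal Z_b$ has degree at most $D$ along it. Thus
$$\mathrm{Av}_b\max_{z\in\mathcal Z_b}\operatorname{agr}(z,F'\circ\pi_b)\le1/M+1/q.$$

For $P\in\mathcal P$, the polynomial $P\circ\pi_b$ belongs to $\mathcal Z_b$ for at most a fraction $4D/q$ of the $b$. Otherwise it has agreement at most $QD/(q-1)$ with each $z\in\mathcal Z_b$.

At every point, $F$ equals $F'$ or a member of $\mathcal P$. The average in the lemma is therefore at most
$$\frac1M+\frac1q+\frac2\eta\Big(\frac{4D}q+\frac{QD}{q-1}\Big)\le\frac2M.\qquad∎$$

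#### B.3 Verification of (P1)–(P5)

Identify $\mathbb R^d$ with the real functions on $\mathbb F^{M+1}\times\mathbb F$, with squared norm $\mathrm{Av}_{\bar x}\sum_{\sigma\in\mathbb F}\omega(\bar x,\sigma)^2$. Identify $\mathbb R^{d'}$ in the same way with the functions on $\Omega\times\mathbb F$. Set
$$(A_b\omega)(\tau,\sigma)=\omega(\pi_b(\tau),\sigma),\qquad u_z(\tau,\sigma)=\mathbf 1\{\sigma=z(\tau)\},\qquad w(\bar x,\sigma)=\mathbf 1\{\sigma=P^*(\bar x)\},$$
and $\mathcal U_b=\{u_z:z\in\mathcal Z_b\}$. Properties (P1)–(P3) follow directly from Section B.2.

*Property (P4).* Let $\|\omega\|=1$ and $\psi(\bar x)=\{\sum_\sigma\omega(\bar x,\sigma)^2\}^{1/2}$, and let $B$ be a positive integer. We have
$$\langle A_b\omega,u_z\rangle=\mathrm{Av}_\tau\,\omega(\pi_b(\tau),z(\tau)).$$
Split the entries of $\omega$ into four classes. For each class, we bound the root mean square over $b$ of its largest absolute contribution among $z\ne z_b^*$.

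1. Entries at points with $\psi>B$. Since $\mathrm{Av}\,\psi\mathbf 1\{\psi>B\}\le1/B$, inequality (10) gives the bound $1/B+q^{-1/2}$.
2. Remaining entries of absolute value at most $1/B$. These contribute at most $1/B$.
3. Remaining entries with $\sigma=P^*(\bar x)$. These contribute at most $B\operatorname{agr}(z,z_b^*)\le B/M$.
4. All other entries. There are at most $B^4$ of them at each point, each of absolute value at most $B$. They are covered by the graphs of $B^4$ functions that differ from $P^*$ everywhere. Lemma 2 gives the bound $B^5\sqrt{2/M}$.

With $B=\lceil M^{1/12}\rceil$, the sum of these bounds is $o(1)$.

*Property (P5).* Let $\hat z_b$ maximize $\langle A_b\omega,u_z\rangle$ over $z\in\mathcal Z_b$. By (10), $\langle A_b\omega,u_b^*\rangle$ has mean $\langle\omega,w\rangle\ge\alpha$ and variance at most $1/q$. Together with (P4), this gives $\hat z_b=z_b^*$ for a fraction $1-o(1)$ of the $b$.

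Fix $\tau\in\Omega$. Let $F(\bar x)$ be the most frequent value of $\hat z_b(\tau)$ among the $b$ with $\pi_b(\tau)=\bar x$. Then $F$ has agreement $1-o(1)$ with $P^*$.

For *every* point, most lines through it therefore have $F=P^*$ on more than three quarters of their points. On such a line, the best-fitting polynomial of degree at most $D$ is the restriction of $P^*$, and it can be found by enumeration. A majority vote over these lines recovers $P^*$ at the point. This gives all of $P^*$, and hence the assignment. ∎

### C Proofs of Theorems 3 and 4

#### C.1 The designs

Put $\vartheta=\theta/(1-\theta)$, so that $\lambda_0=1/(L+\vartheta)$. The construction does not depend on $L$.

**Lemma 3.** For every fixed integer $L\ge2$, the following hold uniformly.

(a) If $\delta$ has at most $Lt$ nonzero entries, then $\|Z_b\delta\|^2\ge(\theta-o(1))\|\delta\|^2$.

(b) $\mathrm{Av}_b\|Z_b\Delta\|^2=(1+o(1))\|\Delta\|^2$.

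(c) Let $\delta_k$ be supported on $T_k$, with $|T_k|\le Lt$. Suppose $\Delta$ vanishes at every covariate that lies in more than $(1-1/L)K$ of the sets $T_k$. Then
$$\mathrm{Av}_k\|Z_{b(k)}(\Delta-\delta_k)\|^2\ge(\lambda_0-o(1))\|\Delta\|^2.$$

*Proof.* By (P1), $\|A_b\|_{\rm op}^2\le m$. Hence $C_b=1+O(1/m)$ on the main covariates.

(a) For sparse $\delta$ we have $\|U^\top\delta\|\le\sqrt{Lt}\,\|\delta\|/m$, so $\|A_bU^\top\delta\|=o(\|\delta\|)$. Let $\delta^{\rm out}$ be $\delta$ with the labels of $b$ set to zero. Then
$$Z_b\delta=\Big(\delta^{\rm out};\ \Big[\sum_u\delta_{bcu}a_u\Big]_c\Big)+o(\|\delta\|).\tag{11}$$
By (P2), the Gram matrix of at most $Lt$ of the vectors $a_u$ is
$$\Sigma=\theta I+(1-\theta)\mathbf 1\mathbf 1^\top+o(1).\tag{12}$$
This proves (a).

(b) Let $\Delta_b$ be the restriction of $\Delta$ to the labels of $b$. By (3),
$$Z_b\Delta=\big(\Delta^\circ;\ [(t^{-1/2}A_b\omega,0)]_c\big)+O\big(\|\Delta\|/m+\sqrt\Lambda\,\|\Delta_b\|\big).\tag{13}$$
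The mean square of the error is $O(\Lambda/m)\|\Delta\|^2=o(\|\Delta\|^2)$. Now use (P1) and $\|\Delta^\circ\|^2+\|\omega\|^2=\|\Delta\|^2$.

(c) Let $\|\Delta\|=1$. We may take $\delta_k$ to be the least squares choice on $T_k$. Then $\mathrm{Av}_k\|\delta_k\|^2=O(1)$ by (a) and (b). Put $x_b=t^{-1/2}A_b\omega$. By (11) and (13), the average in (c) equals, up to $o(1)$,
$$\mathrm{Av}_k\|\Delta^\circ-\delta_k^{\rm out}\|^2+\mathrm{Av}_k\sum_{c=1}^t\Big\|(x_b,0)-\sum_u(\delta_k)_{bcu}a_u\Big\|^2,\qquad b=b(k).\tag{14}$$

Consider the first term. At most $2Lt$ covariates lie in more than $(1-1/L)K$ of the sets. At each of them $\Delta_j=0$, so $|\Delta_j^\circ|\le1/m$. Every other covariate is absent from at least a fraction $1/L$ of the sets. The first term is thus at least $\|\Delta^\circ\|^2/L-o(1)$.

For the second term, let $\ell_c$ be the number of labels $(b,c,\cdot)$ in $T_k$. Suppose $\ell_c\ge1$. The projection of $(x_b,0)$ on the span of the corresponding $a_u$ has squared norm $\theta\,\mathbf p^\top\Sigma^{-1}\mathbf p$, where $\mathbf p_u=\langle x_b,u\rangle$. By (12),
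$$\theta\Sigma^{-1}=I-\frac{\mathbf 1\mathbf 1^\top}{\ell_c+\vartheta}+o(1).$$
The entry of $\mathbf p$ at $u_b^*$, if present, is at most $\|x_b\|$ in absolute value. By (P4), all other entries have mean square $o(1)$.

Hence, up to an error of average $o(1)$, the $c$th summand in (14) is at least $\|x_b\|^2/(\ell_c+\vartheta)$. If $\ell_c=0$, it equals $\|x_b\|^2$. By convexity of $1/x$, and because $2\lambda_0\le1$, both values are at least
$$\{2\lambda_0-\lambda_0^2(\ell_c+\vartheta)\}\|x_b\|^2.$$
Since $\sum_c\ell_c\le Lt$, the sum over $c$ is at least $\lambda_0t\|x_b\|^2$. By (P1), this averages to $\lambda_0\|\omega\|^2$. Adding the two terms proves (c). ∎

#### C.2 Proof of Theorem 3

The family consists of the instances of Section 5.2 for all large $\nu$.

(a) We have $T^*\in\mathcal T(t,1/m)$, which gives Assumption 1 and the claim on transferability. Lemma 3 gives Assumption 2 and the claim on $\mathbf X^\top\mathbf X$.

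The nonzero entries of $\beta$ satisfy
$$N\beta_j^2=\theta tNh^2/s\ge\theta p\,nh^2.$$
Together with the choice of $h$, this gives Assumption 3 and the bound on $\|\beta\|^2$.

(b) Suppose an estimator achieves the event in (b) with probability above $1/p$ on all but finitely many instances. Given a formula, construct the designs and generate the source responses from (4). Replace the target response by pure noise.

Let $\mathbb P$ and $\mathbb Q$ be the true and simulated laws. They differ only in the mean of the target response, so
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2=\exp(n\|\beta\|^2)=\exp(\theta t\,nh^2)=p^{O(1)}.$$
By the Cauchy–Schwarz inequality, the event has $\mathbb Q$-probability at least $p^{-O(1)}$.

On this event, $\omega=U^\top\check\beta$ satisfies $\langle\omega,w\rangle>\alpha\|\omega\|$, so (P5) yields the satisfying assignment. Repeat the simulation $p^{O(1)}$ times and check each candidate assignment.

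All design entries and source means are signed square roots of rationals. Gaussian digits can be generated with exponentially small error in distribution. Since $N=O(p^4)$ and $p$ is quasi-polynomial in $\nu$, we have solved uniquely satisfiable 3CNF formulas in randomized quasi-polynomial time.

Valiant and Vazirani (1986) give a randomized polynomial-time reduction that keeps unsatisfiable formulas unsatisfiable, and makes satisfiable formulas uniquely satisfiable with inverse polynomial probability. Conversion to 3CNF can be done without changing the number of solutions. Thus Assumption 4 is contradicted. ∎

#### C.3 Proof of Theorem 4

Let $W$ contain the columns of $\mathbf X$ and the $Kp$ source-specific columns, all scaled to unit norm. It has at most $2p^4$ columns, and their slab variances are $p^{2r}$ or $p^{2r'}$. A model $\mathcal M=(S,T)$ is a set of columns. Let $\mathcal M^*=(S^*,T^*)$, and put
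$$\mathcal N=\mathcal M\cup\mathcal M^*,\qquad f=|\mathcal M\setminus\mathcal M^*|,\qquad g=|\mathcal M^*\setminus\mathcal M|,\qquad\ell=L_t+t.$$
Constants implicit in $\gtrsim$ and $\lesssim$ depend only on $\theta$ and $L_t$.

*Conditioning.* Let $F=\mathbf X\Delta+z$, where $z\in E_{T\cup T^*}$ has coefficients $\delta_k$. The target block gives $\|F\|^2\ge n\|\Delta\|^2$. Lemma 3(a) and (b) then give
$$N\|\Delta\|^2+n\sum_k\|\delta_k\|^2\lesssim K\|F\|^2.$$
Hence $W_{\mathcal N}^\top W_{\mathcal N}\succeq p^{-4}I$ for large $p$.

*Lack of fit.* Take $F$ to be the residual of $\mathbb Ey$ after projection on the columns in $\mathcal M$. Then $\Delta_j=\beta_j$ on $S^*\setminus S$, and the coefficients of $z$ equal $h$ on $T^*\setminus T$.

Let $J$ be the set of covariates lying in more than half of the sets $T_k\cup T_k^*$, so that $|J|\le2\ell$. Let $\Delta_J$ agree with $\Delta$ on $J$ and vanish elsewhere. Replacing $(\Delta,\delta_k)$ by $(\Delta-\Delta_J,\ \delta_k+\Delta_J)$ leaves the source blocks of $F$ unchanged.

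Lemma 3(c), with $3\ell$ in place of $L$, bounds the first term below. The triangle inequality and Lemma 3(a) and (b) then bound the second:
$$\|F\|^2\gtrsim N\|\Delta-\Delta_J\|^2+n\sum_k\|\delta_k+\Delta_J\|^2.$$
Each missing column whose covariate is outside $J$ contributes at least $nh^2$ to the right side. At most $|J|(1+K/m)$ missing columns have their covariate in $J$, whereas $f\ge|J|(K/2-K/m)$. Therefore
$$\|F\|^2\gtrsim nh^2\{g-o(1)f\}.\tag{15}$$

*Noise.* Let $\mathsf P_{\mathcal M}$ be the projection on the columns in $\mathcal M$, and $\mathrm{RSS}_{\mathcal M}$ the residual sum of squares. There are at most $(2p^4)^{f+g}$ models with a given value of $f+g$. By the chi-squared bound of Section A.1, there is an absolute constant $c_1$ such that, with probability tending to one, all models satisfy
$$\|(\mathsf P_{\mathcal N}-\mathsf P_{\mathcal M^*})\varepsilon\|^2+\|(\mathsf P_{\mathcal N}-\mathsf P_{\mathcal M})\varepsilon\|^2\le c_1(f+g)\log p.$$
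On this event,
$$\begin{aligned}\mathrm{RSS}_{\mathcal M^*}-\mathrm{RSS}_{\mathcal M}&=\|(\mathsf P_{\mathcal N}-\mathsf P_{\mathcal M^*})\varepsilon\|^2-\|F+(\mathsf P_{\mathcal N}-\mathsf P_{\mathcal M})\varepsilon\|^2\\&\le c_1(f+g)\log p-\|F\|^2/2.\end{aligned}\tag{16}$$

*Posterior odds.* Under $\mathcal M$, the marginal law of $y$ is centered Gaussian. Adding a column of slab variance $\varsigma$ multiplies the determinant of its covariance by at most $1+\varsigma$. The factor is at least $\varsigma$ times the squared distance of that column from the span of the earlier ones, hence at least $\varsigma p^{-4}$ within $\mathcal N$.

The quadratic form in the marginal density is the minimum of a ridge criterion, so it is at least $\mathrm{RSS}_{\mathcal M}$. For $\mathcal M^*$ it is at most $\mathrm{RSS}_{\mathcal M^*}+p^{4-2r}\|y\|^2$. With probability tending to one $\|y\|^2\le p^5$, and then the last term is at most $1$ for $r\ge5$.

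Comparing both models with $\mathcal N$ gives
$$\frac{\Pi(\mathcal M\mid y)}{\Pi(\mathcal M^*\mid y)}\le2\,p^{(r'+2)g-(r-2)f}\exp\{(\mathrm{RSS}_{\mathcal M^*}-\mathrm{RSS}_{\mathcal M})/2\}.$$
Take $r_0=8+c_1/2$, and recall that $C\log p\le nh^2=O(\log p)$. For $C$ large enough, (15) and (16) bound the ratio by $2p^{-5(f+g)}$. The sum over all $\mathcal M\ne\mathcal M^*$ is $O(1/p)$. ∎

## References

Arora, S. and Sudan, M. (2003). Improved low-degree testing and its applications. *Combinatorica* 23.

Axiotis, K. and Sviridenko, M. (2021). Sparse convex optimization via adaptively regularized hard thresholding. *J. Mach. Learn. Res.* 22.

Babai, L., Fortnow, L. and Lund, C. (1991). Non-deterministic exponential time has two-prover interactive protocols. *Comput. Complexity* 1.

Baraniuk, R., Cevher, V., Duarte, M. and Hegde, C. (2010). Model-based compressive sensing. *IEEE Trans. Inform. Theory* 56.

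Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.

Foster, D., Karloff, H. and Thaler, J. (2015). Variable selection is hard. *COLT*.

Goldreich, O. and Sudan, M. (2006). Locally testable codes and PCPs of almost-linear length. *J. ACM* 53.

Guruswami, V., Raghavendra, P., Saket, R. and Wu, Y. (2016). Bypassing UGC from some optimal geometric inapproximability results. *ACM Trans. Algorithms* 12.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Jones, L. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.* 20.

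Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.

Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.

Lin, H., Mirrokni, V. and Woodruff, D. (2026). The condition-number barrier in sparse least squares. Preprint; cited from memory and not used in any proof.

Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9.

Raz, R. and Safra, S. (1997). A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*.

Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.

Valiant, L. and Vazirani, V. (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.

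Yang, Y., Wainwright, M. and Jordan, M. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* 44.

Zhang, R., Zhang, Y., Qu, A., Zhu, Z. and Shen, J. (2024). Covariate-elaborated robust partial information transfer with conditional spike-and-slab prior. arXiv:2404.03764.

Zhang, Y., Wainwright, M. and Jordan, M. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.
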